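# Semi-Cyclic Feedback and the Hardness of Learning with Two Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider prediction with expert advice under a temporal feedback graph, where each round may use only the losses of a prescribed set of earlier rounds. Gatmiry and Schneider asked what the optimal regret is on a general graph, and whether learning can be done efficiently. We show that computing this regret and attaining it are both intractable, already with two experts. For every $\epsilon>0$, it is NP-hard to tell whether the minimax regret over $T$ rounds is at least $T/200$ or at most $\epsilon T$. Moreover, unless P = NP, no polynomial-time learner guarantees regret $T/200$ on all graphs where $\epsilon T$ is possible. Our graphs are block-cyclic, and the learner that succeeds on them is based on pluralistic averaging.

## 1 Introduction

An online learner often cannot consult its entire past. Feedback may be delayed (Weinberger & Ordentlich, 2002), old data may be forgotten (Schneider & Vodrahalli, 2024), or each prediction may be made by an agent that hears only from its neighbors (Cesa-Bianchi et al., 2020). Gatmiry & Schneider (2024) model such restrictions by a *temporal feedback graph*, known in advance, that lists the losses visible in each round.

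Their algorithm fractionally covers the graph by *orders*, which are sequences of rounds that each see all their predecessors, and runs Hedge along every order. On transitive graphs they showed it to be efficient and, for two experts, optimal up to a constant. For general graphs they conjectured that it remains optimal, and asked whether efficient learning is possible. Recently, Li & Li (2026) showed that the algorithm can suffer linear regret on learnable graphs, and that reversing the edges of a graph can change whether it is learnable. This leaves open what does determine the regret, and how to attain it. One might expect that orders are simply the wrong building blocks, and that a better convex program would answer both questions.

In Section 6 we show that this expectation fails. Unless P = NP, no efficiently computable quantity can even separate linear from sublinear regret, and no efficient learner has low regret whenever low regret is possible. Unless NP = coNP, learnability is also not characterized by any kind of decomposition that can be checked in polynomial time, however hard it may be to find. We are not aware of any earlier hardness result for this model.

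To prove this we need graphs that are learnable for a reason that is hard to verify. We obtain them from the *pluralistic averaging* of Eichner et al. (2019). On block-cyclic data, they compete with the best single model without ever finding it: they run an online algorithm through the heterogeneous blocks, and give each block the average of the iterates used on that block. Our observation is that this average is a conditional expectation. A round can therefore estimate it without seeing any actual run of the algorithm.

In Section 3 we build a block-cyclic graph in which rounds see only noisy, slightly distorted runs, with the distortion encoding Boolean formulas. In Section 4 we show that satisfying assignments let an adversary exploit the distortion. In Section 5 we show that for an unsatisfiable formula the distortion is harmless, and the pluralistic averages can be recovered.

## 2 Setup

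A temporal feedback graph on $T$ rounds is a list $\mathcal S=(S_1,\dots,S_T)$ with $S_t\subseteq\{1,\dots,t-1\}$. All our graphs are thus acyclic, which only strengthens the hardness results. There are $K$ experts, with loss vectors $\ell_t\in[0,1]^K$. A learner plays a distribution $p_t$ over the experts, as a function of $(\ell_s)_{s\in S_t}$. Its regret is

$$\mathrm{Reg}=\sum_{t}\langle p_t,\ell_t\rangle-\min_{p}\sum_t\langle p,\ell_t\rangle .$$

We write $R_K(\mathcal S)$ for the infimum, over learners, of the worst-case regret. Duplicating an expert shows that $R_2\le R_K$. A learner is *efficient* if, for binary losses, it computes $p_t$ from $\mathcal S$, $t$ and the visible losses in time polynomial in $T$.

We will use the standard guarantee for Hedge (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). For a horizon $r$, its iterates $H(z_{<k})=H(z_1,\dots,z_{k-1})$ satisfy

$$\sum_{k=1}^r\langle H(z_{<k})-p,\;z_k\rangle\le\sqrt{\tfrac r2\ln K}\tag{1}$$

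for every distribution $p$ and *every* sequence $z_1,\dots,z_r\in[0,1]^K$.

Our source of hardness is a multiset $E$ of equations $e=(v_1,v_2,v_3;\beta)$, with variables $v_i\in V$ and $\beta\in\{\pm1\}$. For $a_1,a_2,a_3:V\to\mathbb R$ let

$$\mathrm{val}_E(a_1,a_2,a_3)=\mathbb E_{e\in E}\big[\beta\,a_1(v_1)a_2(v_2)a_3(v_3)\big],\qquad \mathrm{val}_E(a)=\mathrm{val}_E(a,a,a).$$

**Lemma 1.** *For every $\delta>0$ there is a polynomial-time map from Boolean formulas $\varphi$ to systems $E$, invariant under permuting the three positions, such that:*

1. *If $\varphi$ is satisfiable, some $a:V\to\{\pm1\}$ has $\mathrm{val}_E(a)\ge1-\delta$.*
2. *If $\varphi$ is unsatisfiable, $|\mathrm{val}_E(a_1,a_2,a_3)|\le\delta$ for all $a_1,a_2,a_3:V\to[-1,1]$.*
3. *In either case, some $a:V\to\{\pm1\}$ has $\mathrm{val}_E(a)=0$.*

This is a restatement of a theorem of Håstad (2001), and we derive it in Appendix A.

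## 3 A Block-Cyclic Feedback Graph

Fix $K\ge2$ and $\epsilon\in(0,1)$. Given two formulas $\varphi_1,\varphi_2$, let $E_1,E_2$ be the systems from Lemma 1, on disjoint sets of variables. We construct a graph $\mathcal S(\varphi_1,\varphi_2)$ with $r$ *cycles* of $n$ rounds each, so that $T=rn$. Every cycle passes through the same *blocks* in the same order, and each round sees a few entire blocks from earlier cycles. The parameters $r,N,d,\delta$ are constants that depend only on $K$ and $\epsilon$. We fix them at the end of the section.

**Types.** There are eight types $u$, each with a sign $h(u)$, and five groups $c$. The counts in the following table, divided by their total of 84, define a joint distribution of $(c,u)$.

| | $\mathsf Z$ | $\mathsf B$ | $\mathsf D$ | $\mathsf F$ | $\mathsf C_-$ | $\mathsf C_+$ | $\mathsf J_-$ | $\mathsf J_+$ |
|---|---|---|---|---|---|---|---|---|
| $h(u)$ | $+1$ | $-1$ | $+1$ | $+1$ | $-1$ | $+1$ | $-1$ | $+1$ |
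| $c=0$ | 1 | 1 | 0 | 0 | 0 | 0 | 5 | 5 |
| $c=1$ | 0 | 2 | 0 | 8 | 0 | 0 | 1 | 1 |
| $c=2$ | 0 | 0 | 2 | 0 | 0 | 0 | 5 | 5 |
| $c=3$ | 0 | 0 | 1 | 7 | 0 | 0 | 2 | 2 |
| $c=4$ | 0 | 0 | 0 | 0 | 16 | 16 | 2 | 2 |

We call $\mathsf J_\pm$ *junk*. Let $\pi$ be the law of $u$, and set $m(c)=\mathbb E[h(u)\mid c]$ and $M_s(u)=\mathbb E[m(c)^s\mid u]$. For $c=0,1,2,3$ we have $m(c)=0,\frac12,\frac16,\frac23$, and

$$\mathbb E[h(u)\mid u\ne\mathsf C_+]=0,\qquad M_1(\mathsf B)=M_1(\mathsf D)=\tfrac13,\qquad M_2(\mathsf B)=M_2(\mathsf D)=\tfrac16 .\tag{2}$$

In the lower bound, rounds of type $\mathsf Z$ will see no signal and will accumulate regret. The learner can make up for this only by telling $\mathsf B$ from its decoy $\mathsf D$. By (2), that takes statistics of order three or more. Matching moments in this way is a familiar device in lower bounds (e.g. Lepski et al., 1999; Austrin & Mossel, 2009).

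**Blocks and routes.** A *symbol* is a pair $(u,v)$, where $u$ is a type and $v$ is a variable or a blank $\bot$. Generate a sequence of $r$ symbols in two independent steps.

- Draw a group $c$, and then $r$ independent types from row $c$.
- Draw a uniform three-element set $\tau\subseteq[r]$. Choose $E_1$ or $E_2$ by a fair coin, and draw a uniform equation $e$ from it. Place the variables of $e$, in order, at the positions $\tau$, and place $\bot$ elsewhere.

All $r$ symbols have the same law $\omega$, whose support we denote by $\Omega$. Stacking $N$ independent such sequences gives a *route* $(X_1,\dots,X_r)$, where each $X_k\in\Omega^N$ has law $\mu=\omega^{\otimes N}$. Cycle $k$ has one block $(k,x)$ for each $x\in\Omega^N$, and this block contains $n\mu(x)$ rounds. A route thus visits one block per cycle.

**Noise.** Applying $\rho$-noise to a symbol leaves it intact with probability $\rho$. Otherwise its type is redrawn from $\pi(\cdot\mid u\neq\mathsf C_+)$, except that the type $\mathsf C_+$ is never changed. Variables are never changed either. Noise preserves $\omega$. For $f:\Omega^N\to\mathbb R$, let $U_\rho f(x)$ be the expectation of $f$ after independent $\rho$-noise on each coordinate of $x$.

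Even very heavy noise can be undone on average, at a cost that does not depend on $N$.

**Lemma 2.** *For all $r\ge4$, $\rho_0\in(0,1)$ and $\zeta>0$ there are a finite set $\Xi$ of rationals in $(0,\rho_0]$ and rational coefficients $(\alpha_\rho)_{\rho\in\Xi}$, depending only on $r,\rho_0,\zeta$, with the following property. Let $\bar U=\sum_{\rho\in\Xi}\alpha_\rho U_\rho$. Then for all $k\le r$ and $f_1,\dots,f_{k-1}:\Omega^N\to[-1,1]$,*

$$\mathbb E\,\Big|\,\mathbb E\Big[\prod_{i<k}\bar Uf_i(X_i)-\prod_{i<k}f_i(X_i)\;\Big|\;X_k\Big]\Big|\le\zeta .$$

The proof, in Appendix A, is by analytic continuation. Similar signed combinations are used in population recovery (Moitra & Saks, 2013) and zero-noise extrapolation (Temme et al., 2017). We take $\rho_0=12^{-r}r^{-3}$.

**Probes.** Fix a cycle $k$ and noise levels $\boldsymbol\rho\in\Xi^{k-1}$. Generate one sequence of $r$ symbols as above. Let $x$ be its $k$th symbol, and let $u$ be the type of $x$. For $i<k$, let $y_i$ be its $i$th symbol after independent $\rho_i$-noise. Denote the joint law of $(c,\tau,e,x,y_1,\dots,y_{k-1})$ by $Q_{\boldsymbol\rho}$, and the event that all the $y_i$ are junk by $\mathcal J$.

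For $b\in\{1,2\}$, define a distorted law $P_{\boldsymbol\rho,b}$ by its density with respect to $Q_{\boldsymbol\rho}$:

$$1+\mathbf 1\{e\in E_b\}\,\mathbf 1\{\mathcal J\}\,\beta(e)\sum_{A}\theta_A(u)\prod_{i\in A}h(y_i).\tag{3}$$

Here $h(y_i)$ is the sign of the type of $y_i$, and $A$ ranges over the subsets of $[k-1]$ whose three smallest elements form $\tau$. We set $\theta_A(u)=0$ unless $u\in\{\mathsf B,\mathsf D\}$. In that case, with $u'$ the other of these two types,

$$\theta_A(u)=\frac{2\binom{r-1}{3}}{Q_{\boldsymbol\rho}(\mathcal J\mid u)}\,\big(M_{|A|}(u')-M_{|A|}(u)\big)\prod_{i\in A}\rho_i .\tag{4}$$

Given a group $c\le3$, the $y_i$ are independently junk, each with probability at least $1/6$. Hence $\sum_A|\theta_A(u)|\le 2^r r^3 6^r\rho_0=1$, and (3) is nonnegative. Given $c,\tau,e,x$ and $\mathcal J$, the signs $h(y_i)$ are independent and uniform. So (3) is a probability density, and it leaves the law of $x$ unchanged.

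A $(\boldsymbol\rho,b)$-*probe* for the block $(k,x)$ is a random tuple $(Y_1,\dots,Y_{k-1})$ of elements of $\Omega^N$. Independently for each $j\in[N]$, the $j$th coordinates of the tuple are drawn from $P_{\boldsymbol\rho,b}(y_1,\dots,y_{k-1}\mid x_j)$.

**The graph.** An *ideal label* for the block $(k,x)$ consists of $d$ probes for each pair $(\boldsymbol\rho,b)\in\Xi^{k-1}\times\{1,2\}$, all independent. We give the rounds of the block fixed labels, chosen so that the label of a uniformly random round is within total variation distance $\delta$ of an ideal one. A round sees exactly the blocks $(i,Y_i)$, $i<k$, named by the probes in its label.

We fix the constants in the following order. Choose $r\ge1000$ with $\sqrt{\ln K/(2r)}\le\epsilon/2$. Let $\zeta=\epsilon\,2^{-Kr-4}$, and take $\Xi$ and $\alpha$ from Lemma 2. Then set

$$\Lambda=\Big(1+\sum_\rho|\alpha_\rho|\Big)^r,\qquad d=\lceil(\Lambda/\zeta)^2\rceil,\qquad L=2rd\,|\Xi|^r,\qquad N=10^8\,2^{L+1},$$

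and pick a rational $0<\delta\le\min\{\zeta/(\Lambda N),\,10^{-4}/(L+4)\}$.

A label names at most $L$ blocks, counted with repetition. There are thus at most $|\Omega|^{NL}$ labels, which is polynomial in the size of the formulas. The numbers $\mu(x)$ have a common denominator of polynomial size. We can therefore choose a polynomially large $n$ for which every $n\mu(x)$ is an integer exceeding $|\Omega|^{NL}/\delta$. Rounding the ideal label probabilities then gives the required labels. The graph is constructed deterministically in polynomial time.

## 4 Lower Bounds from Satisfying Assignments

What can an adversary do with a satisfying assignment? We will see that a solution of $E_b$ lets it exchange the appearances of $\mathsf B$ and $\mathsf D$ in all probes with index $b$. The two kinds of probes then contradict each other, and the learner must decide which kind to believe.

**Theorem 1.** *For every two-expert learner on $\mathcal S(\varphi_1,\varphi_2)$ there is a number $\Delta$ such that its worst-case regret on binary losses is at least*

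$$\tfrac T2(0.011+\Delta)\ \text{ if }\varphi_1\text{ is satisfiable},\qquad \tfrac T2(0.011-\Delta)\ \text{ if }\varphi_2\text{ is satisfiable}.$$

*If the learner is efficient, $\Delta$ can be computed in polynomial time.*

The learner knows the graph, and may well know the assignment. It cannot use this knowledge because the losses depend on just one of the $N$ coordinates, and a round sees too few bits to learn anything useful about which one.

*Proof.* We use loss vectors $\big(\frac{1-g_t}2,\frac{1+g_t}2\big)$, where $g_t\in\{\pm1\}$ is constant on each block. Write $p_t=\big(\frac{1+w_t}2,\frac{1-w_t}2\big)$, so that the learner loses $(1-w_tg_t)/2$.

Round $t$ observes a string $o$ of at most $L$ signs, one for each position of each probe. Let $w_t(o)$ be its response, and set $w_t(o)=0$ if $o$ gives conflicting signs to a repeated block. Let $\hat w_t(o)=(w_t(o)-w_t(-o))/2\in[-1,1]$.

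For $u\in\{\mathsf B,\mathsf D\}$, let $W_{u,\boldsymbol\rho}$ be the following law on $\{\pm1\}^{k-1}$: draw $c$ given $u$, and then independent signs with means $\rho_im(c)$. Under this law, the product of the signs in a set $A$ has mean $M_{|A|}(u)\prod_{i\in A}\rho_i$.

For each cycle, let $O_1$ be the law of $o$ in which the probes are independent, $(\boldsymbol\rho,1)$-probes follow $W_{\mathsf D,\boldsymbol\rho}$, and $(\boldsymbol\rho,2)$-probes follow $W_{\mathsf B,\boldsymbol\rho}$. Let $O_2$ be the same with $\mathsf B$ and $\mathsf D$ exchanged. Define

$$\Delta_t=\tfrac3{84}\big(1-\tfrac3r\big)\big(\mathbb E_{O_1}\hat w_t-\mathbb E_{O_2}\hat w_t\big),\qquad \Delta=\frac1T\sum_t\Delta_t .$$

Computing $\Delta$ takes at most $2^LT$ calls to the learner, and requires no assignment.

Suppose $\varphi_1$ is satisfiable. By Lemma 1 there is a $\pm1$ assignment $a$ to the variables of both systems whose values $\kappa_b=\mathrm{val}_{E_b}(a)$ satisfy $\kappa_1\ge1-\delta$ and $\kappa_2=0$. Put $a(\bot)=1$, and define

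$$\gamma(u,v)=\begin{cases}h(u)\,a(v)&\text{if $u$ is junk,}\\ h(u)&\text{otherwise.}\end{cases}$$

The adversary draws $j\in[N]$ and $\sigma\in\{\pm1\}$ uniformly, and sets $g_t=\sigma\gamma(x_j)$ on every block $(k,x)$. We compare the learner to the expert whose loss is $(1-\sigma g_t)/2$.

Consider a round $t$ in block $(k,x)$. Let $o_j$ be the string obtained by applying $\gamma$ to the $j$th coordinates of the blocks in its label. Let $\hat{\mathcal L}_t$ be the empirical law of the pairs $(\gamma(x_j),o_j)$, $j\in[N]$. The round observes $\sigma o_j$, so its expected regret is

$$\tfrac12\,\mathbb E_{(\gamma,o)\sim\hat{\mathcal L}_t}\big[\gamma\,(1-\hat w_t(o))\big].\tag{5}$$

For $x\sim\mu$ and an ideal label, these $N$ pairs are independent draws from a law $\mathcal L_k$ on at most $2^{L+1}$ points. By Cauchy–Schwarz, their empirical law is at expected $\ell_1$ distance at most $\sqrt{2^{L+1}/N}=10^{-4}$ from $\mathcal L_k$. For the actual labels we therefore have

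$$\frac1n\sum_{t\text{ in cycle }k}\|\hat{\mathcal L}_t-\mathcal L_k\|_1\le10^{-4}+2\delta .\tag{6}$$

We next evaluate $\mathbb E_{\mathcal L_k}[\gamma(1-\hat w_t(o))]$ for the fixed function $\hat w_t$, splitting according to the round's own symbol $(u,v)$. Under the undistorted law, given $\tau$, $e$ and a group $c\le3$, the signs $\gamma(y_i)$ are independent with means $\rho_im(c)$. This follows from (2), because $\mathsf J_+$ and $\mathsf J_-$ always have equal weight. The following cases involve no distortion.

- If $u=\mathsf Z$, then $c=0$ in every probe, so $o$ is uniform. As $\hat w_t$ is odd, this case contributes $1/84$.
- If $u=\mathsf F$, then $\gamma=1$ and the contribution is nonnegative.
- For each $v$, the symbols $(\mathsf J_\pm,v)$ have equal probability, the same law of $o$, and opposite $\gamma$. Their contributions cancel. The same holds for $(\mathsf C_\pm,v)$.
- The symbols with $u\in\{\mathsf B,\mathsf D\}$ and $v\ne\bot$ contribute at least $-2\cdot\frac3{84}\cdot\frac3r$.

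There remain the symbols $(u,\bot)$ with $u\in\{\mathsf B,\mathsf D\}$. We compute the mean of $\prod_{i\in A}\gamma(y_i)$ in a $(\boldsymbol\rho,b)$-probe. The constant term of (3) gives $M_{|A|}(u)\prod_{i\in A}\rho_i$.

On $\mathcal J$ the signs $h(y_i)$ are independent and uniform, so among the other terms of (3) only the one indexed by the same set $A$ survives. That term is present when $|A|\ge3$, the set $\tau$ consists of the three smallest elements of $A$, and $e\in E_b$. Given $v=\bot$, the last two conditions hold with probability $1/\big(2\binom{r-1}3\big)$, independently of the types. The remaining positions of $A$ are then blank, so $\beta(e)$ times the product of the values of $a$ along $A$ has mean $\kappa_b$. By (4), the total is

$$\big((1-\kappa_b)M_{|A|}(u)+\kappa_bM_{|A|}(u')\big)\prod_{i\in A}\rho_i .$$

By (2), this formula also holds when $|A|\le2$. These means determine the law of the signs, which is therefore $(1-\kappa_b)W_{u,\boldsymbol\rho}+\kappa_bW_{u',\boldsymbol\rho}$.

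Up to total variation distance $L\delta$, then, $(\mathsf B,\bot)$ observes $O_1$ and $(\mathsf D,\bot)$ observes $O_2$. Each of these symbols has probability $\frac3{84}(1-\frac3r)$, and their signs are $-1$ and $+1$ respectively. Together they contribute at least $\Delta_t-L\delta$.

The integrand in (5) is at most 2 in absolute value. Combining the cases with (6) gives

$$\frac2T\,\mathbb E[\mathrm{Reg}]\ge\frac1{84}-\frac{18}{84r}-2\cdot10^{-4}-(L+4)\delta+\Delta\ge0.011+\Delta .$$

If $\varphi_2$ is satisfiable, take instead $\kappa_1=0$ and $\kappa_2\ge1-\delta$. This exchanges $O_1$ and $O_2$, and so replaces $\Delta$ by $-\Delta$. ∎

## 5 Pluralistic Averaging

We now show that one unsatisfiable formula suffices for learning, against arbitrary losses.

**Theorem 2.** *If $\varphi_1$ or $\varphi_2$ is unsatisfiable, then $R_K(\mathcal S(\varphi_1,\varphi_2))\le\epsilon T$.*

The blocks visible to a round are not a representative sample, so we do not look for an expert on which all rounds agree. Instead we imagine running Hedge along a random route, and give each block the average of the iterates played there.

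Fix any losses. For $z\in\{0,1\}^K$, let $f_k^z(x)$ be the probability of obtaining $z$ by picking a uniform round in block $(k,x)$ and rounding each of its $K$ losses to $\{0,1\}$, independently and without bias. Any round that sees the block can compute this number. The pluralistic average for block $(k,x)$ is

$$\tilde p_k(x)=\sum_{z_1,\dots,z_{k-1}}H(z_{<k})\;\mathbb E\Big[\prod_{i<k}f_i^{z_i}(X_i)\;\Big|\;X_k=x\Big].\tag{7}$$

For a round $t$ in this block, write $\tilde p(t)=\tilde p_k(x)$.

**Lemma 3.** *Any actions $p_t$ satisfy*

$$\frac{\mathrm{Reg}}T\le\sqrt{\frac{\ln K}{2r}}+\frac1T\sum_t\|p_t-\tilde p(t)\|_1 .$$

This is the argument of Eichner et al. (2019, Theorem 3). The guarantee (1) holds however heterogeneous the route is, and the conversion to an averaged predictor is made within each block. The algorithm of Gatmiry & Schneider (2024) also averages Hedge iterates, but along orders of the graph. Here the route need not be visible at all.

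*Proof.* Draw a route. Given the route, draw $z_1,\dots,z_r$ independently with $\Pr(z_k=z)=f_k^z(X_k)$. Then $\tilde p_k(X_k)=\mathbb E[H(z_{<k})\mid X_k]$. Given the route and $z_{<k}$, the mean of $z_k$ is the average loss vector $\bar\ell_k(X_k)$ of the block $(k,X_k)$. Since $X_k\sim\mu$, for every $p$ we have

$$\mathbb E\langle H(z_{<k})-p,z_k\rangle=\mathbb E\langle\tilde p_k(X_k)-p,\bar\ell_k(X_k)\rangle=\frac1n\sum_{t\text{ in cycle }k}\langle\tilde p(t)-p,\ell_t\rangle .$$

Sum over $k$, apply (1), and use $\langle p_t-\tilde p(t),\ell_t\rangle\le\|p_t-\tilde p(t)\|_1$. ∎

Each expectation in (7) is of a product with one factor per cycle. For an unsatisfiable formula, such products barely register the distortion (3).

**Lemma 4.** *If $\varphi_b$ is unsatisfiable, then for all $\boldsymbol\rho$ and all $f_i:\Omega^N\to[-1,1]$,*

$$\mathbb E_{x\sim\mu}\Big|\,\mathbb E_{P_{\boldsymbol\rho,b}^{\otimes N}}\Big[\prod_{i<k}f_i(Y_i)\,\Big|\,x\Big]-\mathbb E_{Q_{\boldsymbol\rho}^{\otimes N}}\Big[\prod_{i<k}f_i(Y_i)\,\Big|\,x\Big]\Big|\le N\delta .$$

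*Proof.* Let $f_k(x)$ be the sign of the difference inside the absolute value. Both laws give $x$ the distribution $\mu$, so the left-hand side is the difference between their expectations of $f_k(x)\prod_{i<k}f_i(Y_i)$.

Change the $N$ coordinates from $Q_{\boldsymbol\rho}$ to $P_{\boldsymbol\rho,b}$ one at a time. In a single step, fix all the other coordinates, so that each factor becomes a function of one symbol. The change is then the $Q_{\boldsymbol\rho}$-expectation of the product of these functions times the second term of (3).

That term vanishes unless $e\in E_b$. Condition on this event, on $\tau$, and on all the types. Now $e$ is uniform in $E_b$, and the term is $\beta(e)$ times a constant in $[-1,1]$. Only the three factors at the positions $\tau$ still vary, each with one variable of $e$. By Lemma 1 the change is at most $\delta$. ∎

*Proof of Theorem 2.* Let $\varphi_b$ be unsatisfiable. Consider one expectation in (7), and abbreviate $f_i=f_i^{z_i}$. A round estimates it by

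$$\sum_{\boldsymbol\rho\in\Xi^{k-1}}\Big(\prod_{i<k}\alpha_{\rho_i}\Big)\,\frac1d\sum_{Y}\prod_{i<k}f_i(Y_i),\tag{8}$$

where $Y$ runs over the $(\boldsymbol\rho,b)$-probes in its label. It substitutes these estimates into (7), and plays a distribution nearest to the result in $\ell_1$. This uses only visible losses.

With the losses still fixed, we bound the expected error of (8) for $x\sim\mu$ and an ideal label. The coefficients $\prod_i\alpha_{\rho_i}$ have total absolute value at most $\Lambda$. Replacing each average over $d$ probes by its mean given $x$ therefore costs at most $\Lambda/\sqrt d\le\zeta$. By Lemma 4, replacing the distorted laws by the undistorted ones costs at most $\Lambda N\delta\le\zeta$. What remains is

$$\sum_{\boldsymbol\rho}\mathbb E\Big[\prod_{i<k}\alpha_{\rho_i}U_{\rho_i}f_i(X_i)\,\Big|\,X_k=x\Big]=\mathbb E\Big[\prod_{i<k}\bar Uf_i(X_i)\,\Big|\,X_k=x\Big].$$

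By Lemma 2, this is within $\zeta$ of the target on average. The total expected error is at most $3\zeta$.

There are at most $2^{Kr}$ terms in (7), and moving to the nearest distribution at most doubles the distance to $\tilde p_k(x)$. The resulting distance lies in $[0,2]$, so passing from ideal to actual labels adds at most $2\delta$. Therefore

$$\frac1T\sum_t\|p_t-\tilde p(t)\|_1\le2^{Kr+1}\cdot3\zeta+2\delta\le\frac\epsilon2 .$$

Lemma 3 and the choice of $r$ complete the proof. ∎

## 6 Hardness of Learning

Together, the two bounds show that the minimax regret cannot be estimated efficiently, even very crudely.

**Theorem 3.** *For every $K\ge2$ and $0<\epsilon<1/200$, it is NP-hard to distinguish acyclic temporal feedback graphs with $R_2(\mathcal S)\ge T/200$ from those with $R_K(\mathcal S)\le\epsilon T$.*

*Proof.* Map $\varphi$ to $\mathcal S(\varphi,\varphi)$. If $\varphi$ is satisfiable, both bounds of Theorem 1 apply to every learner, and one of them is at least $0.011\,T/2>T/200$. If $\varphi$ is unsatisfiable, Theorem 2 applies. ∎

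Say that a nonnegative graph parameter $\tilde R$ *characterizes learnability* if, along every sequence of graphs with $T\to\infty$, we have $\tilde R=o(T)$ exactly when $R_2=o(T)$. Any constant-factor approximation of $R_2$ has this property.

**Corollary 1.** *Unless P = NP, no polynomial-time computable parameter characterizes learnability. Unless NP = coNP, neither does any parameter defined as the minimum of a polynomial-time computable cost over certificates of polynomial length.*

*Proof.* Suppose $\tilde R$ characterizes learnability. There is a rational $\eta>0$ such that, for large $T$, $R_2\ge T/200$ implies $\tilde R\ge\eta T$. Otherwise we could pick a sequence with linear regret and $\tilde R=o(T)$. Similarly, there is an $\epsilon>0$ such that, for large $T$, $R_2\le\epsilon T$ implies $\tilde R<\eta T$.

Run the construction with this $\epsilon$, taking $n$ large enough. Then $\varphi$ is unsatisfiable exactly when $\tilde R(\mathcal S(\varphi,\varphi))<\eta T$. This condition is in P in the first case and in NP in the second. ∎

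A learner might still perform well on every learnable graph without being able to recognize such graphs. The next theorem rules this out, and is the reason we used two formulas.

**Theorem 4.** *Suppose that for some $\epsilon>0$ an efficient two-expert learner has regret at most $T/200$, for all binary losses, on every acyclic graph with $R_2(\mathcal S)\le\epsilon T$. Then P = NP. If the learner is randomized and the bound is on its expected regret, then NP $\subseteq$ BPP.*

*Proof.* Given $\varphi_1$ and $\varphi_2$, construct $\mathcal S(\varphi_1,\varphi_2)$ and compute the number $\Delta$ of Theorem 1. Suppose exactly one formula is satisfiable. By Theorem 2, the assumed guarantee applies to this graph. Theorem 1 then gives $\Delta\le-0.001$ if the satisfiable formula is $\varphi_1$, and $\Delta\ge0.001$ if it is $\varphi_2$. Choosing $\varphi_1$ when $\Delta<0$, and $\varphi_2$ otherwise, therefore selects a satisfiable formula whenever there is one.

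As observed by Selman (1979), such a selector decides satisfiability. Apply it to the two formulas obtained by fixing the first variable, keep the selected one, and continue with the next variable. If the original formula is satisfiable, this ends at a satisfying assignment, which we can check.

For a randomized learner, apply Theorem 1 to its expected actions. Polynomially many independent runs estimate $\Delta$ to within $0.0005$ with exponentially small failure probability, and the same procedure applies. ∎

The learner of Theorem 2 is itself efficient once it is told the index $b$. A single bit of advice about the graph thus separates regret $\epsilon T$ from regret $T/200$. This differs from the usual computational barriers in online learning, which come from searching a very large set of experts (e.g. Hazan & Koren, 2016). With two experts there is nothing to search, and the whole difficulty lies in knowing which observations to trust.

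## 7 Summary

We showed that optimal learning under a general temporal feedback graph is intractable, already for two experts and acyclic graphs. Under standard complexity assumptions, learnability cannot be efficiently decided or certified, and no efficient learner succeeds on all learnable graphs. The underlying reason is that a pluralistic learner needs very little. It does not have to find a consensus, or even to see the losses along which its online algorithm runs. It only needs estimates of certain averages, and whether the graph supplies correct estimates can be a hard question.

Our results concern a fixed $\epsilon$, and the degree of the reduction grows rapidly as $\epsilon$ shrinks. We do not know whether hardness persists when the low-regret case is $T^{1-\Omega(1)}$. Theorem 4 also concerns the minimax regret only. It leaves open whether the larger, order-based bound of Gatmiry & Schneider (2024) can be matched efficiently.

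## A Deferred Proofs from Sections 2 and 3

*Proof of Lemma 1.* For every $\delta'>0$, Håstad (2001) gives a polynomial-time map from formulas to systems of equations $a(v_1)a(v_2)a(v_3)=\beta$ over $\{\pm1\}$, each on three distinct variables. If the formula is satisfiable, some assignment satisfies at least a $1-\delta'$ fraction of the equations. Otherwise no assignment satisfies more than a $\frac12+\delta'$ fraction.

Take $\delta'=\delta/9$, and list each equation in all six orders. The first claim is immediate. In the unsatisfiable case, $\mathrm{val}_E(a)\le2\delta'$ on $\{\pm1\}^V$. This cubic polynomial is odd and multilinear, so $|\mathrm{val}_E(a)|\le2\delta'$ on $[-1,1]^V$. With independent uniform signs $s_1,s_2,s_3$, polarization gives

$$|\mathrm{val}_E(a_1,a_2,a_3)|=\tfrac16\big|\mathbb E\big[s_1s_2s_3\,\mathrm{val}_E(s_1a_1+s_2a_2+s_3a_3)\big]\big|\le\tfrac{27}6\cdot2\delta'=\delta .$$

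Finally, split each variable into two copies, and replace each equation by its eight versions. The new value of $(a_1,a_2,a_3)$ equals the old value of their averages over the two copies, so the first two claims are preserved. Giving the two copies of each variable opposite signs proves the third. ∎

*Proof of Lemma 2.* Let $C$ be the list of the triples $(c,\tau,e)$ of all $N$ coordinates of the route, and write $G_if=\mathbb E[f(X_i)\mid C]$. Given $C$, the $X_i$ are independent. The quantity to be bounded is therefore at most

$$\mathbb E\,\Big|\prod_{i<k}G_i\bar Uf_i-\prod_{i<k}G_if_i\Big| .$$

Choose $\eta>0$ with $(1+\eta)^r-1\le\zeta$. We will ensure that

$$\|G_i(\bar Uf-f)\|_{L_r}\le\eta\qquad\text{whenever }|f|\le1 .\tag{9}$$

This suffices. Expand the first product around the second, and use $|G_if_i|\le1$ together with Hölder's inequality. The difference is then at most $(1+\eta)^{k-1}-1\le\zeta$.

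On functions of a single type, $\rho$-noise acts as $\rho I+(1-\rho)\Pi$, where $\Pi$ is the conditional expectation under $\pi$ given $\mathbf 1\{u=\mathsf C_+\}$. It follows that $U_\rho=\sum_{s=0}^N\rho^s\,\Pi^{(s)}$, for mutually orthogonal projections $\Pi^{(s)}$ on $L_2(\mu)$ that sum to the identity.

We first show that slight noise hardly changes $G_if$. Let $\Gamma$ be the positive semidefinite operator on $L_2(\pi)$ defined by

$$\langle\psi,\Gamma\psi\rangle=\mathbb E_c\big(\mathbb E[\psi(u)\mid c]\big)^2 .$$

This equals $\|\psi\|^2$ only if $\psi$ is constant on the support of every row of the table. Every row contains $\mathsf J_+$, so such a $\psi$ is constant. Hence there is an absolute constant $\lambda\in(0,1)$ with

$$0\preceq\Gamma\preceq\lambda^2I+(1-\lambda^2)\Pi_0\preceq\lambda^2I+(1-\lambda^2)\Pi,$$

where $\Pi_0$ is the projection onto constants.

These inequalities are preserved by tensor powers. The variables of $X_i$ are determined by $C$, and are independent of the groups and types. Applying the tensorized inequality for each fixed value of these variables gives $\|G_i\psi\|_{L_2}^2\le\langle\psi,U_{\lambda^2}\psi\rangle$ for every $\psi:\Omega^N\to\mathbb R$. Taking $\psi=f-U_{\rho_*}f$ with $\rho_*\in(0,1)$, we get

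$$\|G_i(f-U_{\rho_*}f)\|_{L_2}\le\sup_{s\ge0}\lambda^s(1-\rho_*^s)\le\frac{1-\rho_*}{1-\lambda}.$$

The function on the left is bounded by 2, so its norms satisfy $\|\cdot\|_{L_r}^r\le2^{r-2}\|\cdot\|_{L_2}^2$. We can thus fix $\rho_*$, depending only on $r$ and $\eta$, so that its $L_r$ norm is at most $\eta/2$.

We next approximate $U_{\rho_*}$ using heavy noise. We rely on the following theorem of Stein (1970, Chapter III, Section 2). If $(\mathcal U_t)_{t\ge0}$ is a symmetric Markov semigroup and $2\le r<\infty$, then its analytic continuation $\mathcal U_z$ is a contraction on $L_r$ throughout the sector $\Sigma=\{z\neq0:|\arg z|<\pi/r\}$. We apply it to $\mathcal U_z=\sum_se^{-zs}\Pi^{(s)}$, which equals $U_{e^{-z}}$ for real $z\ge0$.

Fix distinct rationals $\rho^{(1)},\rho^{(2)},\dots$ in $[\rho_0/2,\rho_0]$, and let $t_l=-\ln\rho^{(l)}$ and $t_*=-\ln\rho_*$. There is a $q$ such that every analytic function $F$ on $\Sigma$ with $|F|\le1$ and $F(t_1)=\dots=F(t_q)=0$ has $|F(t_*)|\le\eta/4$. Otherwise Montel's theorem would give an analytic limit that vanishes at every $t_l$ but not at $t_*$. This is impossible, because the $t_l$ accumulate inside $\Sigma$.

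Thus evaluation at $t_*$ has norm at most $\eta/4$ on the bounded analytic functions that vanish at $t_1,\dots,t_q$. By the Hahn–Banach theorem it extends, with the same norm, to all bounded analytic functions on $\Sigma$. The difference between evaluation at $t_*$ and this extension vanishes on the common kernel of the $q$ evaluations, and so is a linear combination of them. We obtain coefficients $\alpha_l$, depending only on $r,\rho_0,\eta$, such that

$$\Big|F(t_*)-\sum_{l\le q}\alpha_lF(t_l)\Big|\le\frac\eta4\,\sup_\Sigma|F|$$

for every bounded analytic $F$.

Apply this to $F(z)=\mathbb E_\mu[\psi\cdot\mathcal U_zf]$, where $\psi$ is real and lies in the unit ball of the dual of $L_r$. By Stein's theorem, $|F|\le1$. Since $F$ is real on the real axis, we may replace each $\alpha_l$ by its real part. We then round the $\alpha_l$ to rationals, changing them by at most $\eta/4$ in total.

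Set $\Xi=\{\rho^{(1)},\dots,\rho^{(q)}\}$. Taking the supremum over $\psi$ gives $\|U_{\rho_*}f-\bar Uf\|_{L_r}\le\eta/2$. As $G_i$ is a contraction on $L_r$, this and the choice of $\rho_*$ prove (9). ∎
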